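\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\wY}{\widetilde{\mathsf{Y}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\sU}{\mathbin{\mathsf{U}^{>}}}
\newcommand{\sR}{\mathbin{\mathsf{R}^{>}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\T}{\mathbin{\mathsf{T}}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\fol}{\mathit{follow}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\tie}{\mathit{tie}}
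\newcommand{\trim}{\mathit{trim}}

\title{Automata-less Monitoring by Construction:\\ Complete Fragments of LTL for Trace-Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intentionally safe or cosafe formula of Linear Temporal Logic (LTL) can be monitored by evaluating it on the observed trace, with no automaton. Intentionality is a semantic condition, and Brunello, Geatti, Montanari and Saccomanno left open the problem of guaranteeing it syntactically. We ask how much expressiveness and succinctness such a guarantee must cost, and whether it can cover both verdicts of a monitor.

On infinite words it costs no expressiveness. We give a single formula scheme, using past modalities, whose instances define all LTL properties and are all \emph{exact}: trace-checking reports every good and every bad prefix as soon as it occurs. On finite words over at least two propositions, no finite set of schemes achieves this, even for cosafety properties.

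We then turn to succinctness on infinite words. Over a fixed alphabet, the intentionally (co)safe formulas with no future modality under a past one translate into a polynomial-time recognizable fragment, with quadratic growth in the number of subformulas. Over unbounded alphabets, polynomial growth would collapse the polynomial hierarchy. For exact formulas over two propositions, every fragment recognizable in polynomial space incurs a blow-up of $2^{n^{\varepsilon}}$.
\end{abstract}

\section{Introduction}

A monitor reads an execution and reports $\top$ once every continuation satisfies the specification, and $\bot$ once every continuation violates it~\cite{BLS}. The traces that trigger these verdicts are the \emph{good} and the \emph{bad} prefixes. A deterministic automaton for them can be doubly exponential in the size of an LTL specification~\cite{KV}. Formula progression avoids the automaton, but it relies on satisfiability checks at runtime to deliver verdicts on time~\cite{AGO,WKMM}.

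\emph{Trace-checking} is much cheaper: it evaluates the formula directly on the trace. Its verdicts are sound, but they can be late or missing. Brunello et al.~\cite{BGMS} showed that the verdict $\top$ is on time for \emph{intentionally cosafe} formulas, and the verdict $\bot$ for \emph{intentionally safe} ones, a notion due to Kupferman and Vardi~\cite{KV}. They studied the fragments $\mathsf{F(pLTL)}$ and $\mathsf{G(pLTL)}$, which consist of the formulas $\F\psi$ and $\G\psi$ with $\psi$ pure past. On finite words all these formulas are intentional. On infinite words some are not, and they gave a PSPACE test. They left open the problem of finding fragments of LTL that need no test.

Small fragments of this kind are easy to find, so we ask a sharper question: \emph{must a specifier who is confined to such a fragment give anything up?} We also ask for both verdicts. For instance, $\F(p\land\mathsf{H}q)$ is intentionally cosafe and $\langle\emptyset\rangle$ is a bad prefix for it, yet trace-checking never reports this violation. We call a formula \emph{exact} if trace-checking delivers both verdicts on time.

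There are three contributions.

First, we solve the open problem with an expressively complete fragment. The formulas
\[
 \G\Bigl(\psi\lor\bigl(\Y\true\land\textstyle\bigwedge_{p\in\AP}(p\leftrightarrow\Y\alpha_p)\bigr)\Bigr),
\]
where $\psi$ and the $\alpha_p$ are arbitrary pure past formulas, are all intentionally safe, and they define every safety property of LTL. The dual statement holds for cosafety (Theorem~\ref{th:one}).

Second, we give one scheme whose instances are all exact on infinite words and define \emph{every} LTL property (Theorem~\ref{th:exact}). Finite words, which are the easy case in~\cite{BGMS}, now become the impossible one. Over two or more propositions, no finite set of schemes with exact instances defines all cosafety properties (Theorem~\ref{th:finite}).

Third, we compare fragments with the semantic classes that they replace, on infinite words. Over a fixed alphabet, an intentionally cosafe formula of $\mathsf{F(pLTL)}$ enters our first fragment at quadratic cost (Theorem~\ref{th:past}). A second fragment does the same, counting distinct subformulas, whenever no future modality occurs under a past one. It also gives a complete pure future fragment (Theorem~\ref{th:trim}). No polynomial bound holds for unbounded alphabets unless the polynomial hierarchy collapses, and none holds for exact formulas, unconditionally (Theorems~\ref{th:ph} and~\ref{th:exp}).

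The closest earlier results are the syntactic characterizations of safety and cosafety~\cite{CMP,Sistla,CGGMT}. On infinite words, they ensure that the relevant verdict eventually arrives, but not that it arrives on time. The liveness formulas of Manna and Pnueli~\cite{MP} carry validity and satisfiability side conditions. As a by-product, we characterize liveness without such conditions (Corollary~\ref{cor:live}).

Section~\ref{sec:back} fixes the notation. Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:succ} present the three contributions in order, and Section~\ref{sec:conc} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:back}

Let $\AP$ be a finite nonempty set of propositions and let $\Sigma=2^{\AP}$. Positions start at $0$, and $\sigma_{[0,i]}$ is the prefix of $\sigma$ that ends at $i$. Finite words and prefixes are nonempty unless we say otherwise.

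\subsection{Linear Temporal Logic}

We use the syntax and semantics of~\cite{BGMS}. Formulas are built from literals with $\land$, $\lor$, the future modalities $\X,\wX,\U,\R$ and the past modalities $\Y,\wY,\Si,\T$. The weak modalities $\wX$ and $\wY$ hold when the next, respectively previous, position does not exist. We write $\neg\phi$ for the dual of $\phi$ in negation normal form. The symbols $\true$, $\false$, $\leftrightarrow$, $\F$, $\G$ and $\mathsf{H}$ are the usual abbreviations; in particular, $\G\phi=\false\R\phi$. LTL reads formulas on infinite words and LTLf on finite words, in both cases at position $0$. Infinite words are the default.

For a pure past formula $\psi$ used as a subformula, $u\models\psi$ means that $\psi$ holds at the last position of the finite word $u$. A formula is \emph{positive} if it contains neither $\wX$ nor $\R$. It is \emph{layered} if no future modality occurs in the scope of a past one. Pure future formulas and those of $\mathsf{F(pLTL)}$ and $\mathsf{G(pLTL)}$ are layered.

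We write $|\phi|$ for the number of symbols of $\phi$ and $\|\phi\|$ for the number of its distinct subformulas. Algorithms represent formulas with equal subformulas shared.

\subsection{Monitoring and informative models}

A finite word $u$ is a \emph{good} (resp., \emph{bad}) prefix of $\phi$ if $u\sigma$ satisfies (resp., violates) $\phi$ for every $\sigma$. Here $\sigma$ ranges over $\Sigma^\omega$ for LTL and over $\Sigma^*$ for LTLf. Otherwise $u$ is \emph{undecided}. A formula is \emph{cosafe} if each of its models has a good prefix, \emph{safe} if its negation is cosafe, and \emph{live} if it has no bad prefix.

Let $\phi^B$ be the positive formula obtained from $\phi$ by replacing $\wX$ with $\X$, and $\chi_1\R\chi_2$ with $\chi_2\U(\chi_1\land\chi_2)$. We write $u,i\models_B\phi$ if $u,i\models\phi^B$ under finite-word semantics. When this holds for $i=0$, the word $u$ is \emph{informative} for $\phi$. Trace-checking decides this in time $O(|u|\cdot\|\phi\|)$.

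\begin{proposition}\label{prop:basic}
(i) If $u,i\models_B\phi$, then $u\sigma,i\models\phi$ for every finite or infinite $\sigma$.
(ii) If an infinite word satisfies a positive formula at position $i$, then so does one of its finite prefixes.
\end{proposition}

Part (i) is shown in the proof of \cite[Theorem~1]{BGMS}. Part (ii) follows by structural induction, since a positive modality refers to finitely many positions once its witness is chosen.

\begin{definition}
A cosafe formula $\phi$ is \emph{intentionally cosafe} if all its good prefixes are informative for $\phi$; in that case $\neg\phi$ is \emph{intentionally safe}. An arbitrary formula $\phi$ is \emph{exact} if all its good prefixes are informative for $\phi$ and all its bad prefixes are informative for $\neg\phi$.
\end{definition}

Thus $\phi$ is exact precisely when trace-checking $\phi$ and $\neg\phi$ computes its three-valued monitor.

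\subsection{Expressiveness and complexity}

We rely on the following published results.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(i)] Every LTL formula is effectively equivalent to a finite disjunction $\bigvee_j(\G\F\rho_j\land\F\G\kappa_j)$ with $\rho_j,\kappa_j$ pure past~\cite{LPZ,MP}.
\item[(ii)] On finite words, every first-order property of a position is expressed by an LTLf formula with past, and every first-order definable subset of $\Sigma^+$ by a pure past formula~\cite{Kamp,LPZ}.
\item[(iii)] Every first-order definable $L\subseteq\Sigma^+$ with $L=L\Sigma^*$ is the set of finite models of a positive pure future formula~\cite{CGGMT}.
\item[(iv)] Satisfiability of an LTL formula $\phi$ is decidable in space polynomial in $\|\phi\|$~\cite{SC,LPZ}. Deciding whether a pure future formula is live is EXPSPACE-complete~\cite{KGV,DMW}.
\end{enumerate}
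\end{proposition}

\section{Intentionality by construction}\label{sec:one}

In this section we obtain a complete fragment for one verdict.

\subsection{Schemes and plans}

The fragments $\mathsf{F(pLTL)}$ and $\mathsf{G(pLTL)}$ arise by filling a hole in a fixed formula. We allow several holes.

\begin{definition}[Scheme]
A \emph{scheme} is a formula over $\AP$ and finitely many variables, each declared either \emph{past} or \emph{free}. An \emph{instance} substitutes a pure past formula for each past variable and an arbitrary formula for each free variable.
\end{definition}

No condition is imposed on the meaning of the arguments. The next lemma says what a scheme has to enforce. It is a non-blocking condition, in the spirit of machine closure~\cite{AL}.

\begin{lemma}\label{lem:escape}
A positive formula $\gamma$ is intentionally cosafe iff for every finite word $u\not\models_B\gamma$ there is a letter $a$ with $ua\not\models_B\gamma$.
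\end{lemma}

The idea is to let the formula name this letter.

\begin{definition}[Plan]
A \emph{plan} is a tuple $\alpha=(\alpha_p)_{p\in\AP}$ of pure past formulas. After a finite word $u$, it \emph{proposes} the letter $\alpha(u)=\{p: u\models\alpha_p\}$. We put
\[
 \fol(\alpha):=\Y\true\land\bigwedge_{p\in\AP}(p\leftrightarrow\Y\alpha_p).
\]
\end{definition}

The formula $\fol(\alpha)$ holds at position $i$ of $\sigma$ iff $i>0$ and $\sigma_i=\alpha(\sigma_{[0,i-1]})$. Whatever the $\alpha_p$ are, every finite word has exactly one infinite extension that follows the plan at all new positions.

\subsection{A complete fragment for safety and cosafety}

Plans are expressive enough to steer an execution into any LTL property. The next lemma is a one-player, all-prefixes form of the fact that first-order games admit first-order strategies~\cite{RT}. We prove it directly.

\begin{lemma}\label{lem:plans}
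For every LTL formula $\phi$, one can construct pure past formulas $\psi^+,\psi^-$ and plans $\alpha^+,\alpha^-$ such that, for every finite word $u$:
\begin{enumerate}
\item[(a)] $u\models\psi^+$ iff $u$ is good, and $u\models\psi^-$ iff $u$ is bad;
\item[(b)] if $u$ is not bad (resp., not good), then following $\alpha^+$ (resp., $\alpha^-$) forever from $u$ satisfies (resp., violates) $\phi$;
\item[(c)] if $ua$ is good (resp., bad) for some letter $a$, then so is $u\,\alpha^+(u)$ (resp., $u\,\alpha^-(u)$).
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:one}
On infinite words, the formulas
\[
 \F(\psi\land\neg\fol(\alpha))\qquad\text{and}\qquad\G(\psi\lor\fol(\alpha)),
\]
with $\psi$ pure past and $\alpha$ a plan, are intentionally cosafe and intentionally safe, respectively. They define all cosafety and all safety properties of LTL, respectively.
\end{theorem}

\paragraph{Example.}
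Over $\AP=\{r,g\}$, let $\psi=(g\leftrightarrow\Y r)$, so that $\G\psi$ demands a grant exactly after each request. The plan $\alpha_g=r$, $\alpha_r=\false$ answers the last request and issues no new one. Since $\fol(\alpha)$ implies $\psi$, adding it as a disjunct leaves the property unchanged.

\begin{corollary}\label{cor:live}
An LTL formula is live iff it is equivalent to $\phi\lor\F\G\,\fol(\alpha)$ for some formula $\phi$ and some plan $\alpha$.
\end{corollary}

\section{Exactness by construction}\label{sec:two}

We now require both verdicts.

\subsection{Exactness on infinite words}

An exact scheme must guarantee that a trace with no verdict has both a satisfying and a violating continuation. We use one plan for each. The difficulty is that arbitrary plans may propose the same letters forever, and a single word cannot be both accepted and rejected. We therefore issue no verdict at positions where the plans agree. The letters at those positions can then be chosen freely, and we use them to break the tie.

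The scheme $\Phi$ has a free variable $\phi$ and past variables $\psi^\pm$ and $\alpha^\pm_p$. Its pure past components are
\begin{align*}
 f^\pm&:=\fol(\alpha^\pm), &
 e&:=\Y\textstyle\bigwedge_{p\in\AP}(\alpha^+_p\leftrightarrow\alpha^-_p),\\
 \yes&:=\psi^+\land\neg f^-\land\neg e, &
 \no&:=\psi^-\land\neg f^+\land\neg e,\\
 d&:=e\land\neg f^+, &
 \tie&:=\neg d\Si\bigl(d\land\Y(\neg e\Si d)\bigr).
\end{align*}
Here $e$ marks the positions for which the plans agree, and $d$ marks those among them where the word deviates. The formula $\tie$ says that the last two such deviations were at consecutive $e$-positions. With $A^\pm:=\F\G f^\pm$, we put
\begin{align*}
 \lambda&:=(A^+\land\neg A^-)\lor(A^+\land A^-\land\F\G\,\tie)\lor(\neg A^+\land\neg A^-\land\phi),\\
 \Phi&:=(\neg\no\U\yes)\lor(\G\neg\no\land\lambda).
\end{align*}

\begin{theorem}\label{th:exact}
On infinite words, every instance of $\Phi$ is exact, and every LTL formula is effectively equivalent to an instance of $\Phi$.
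\end{theorem}

The proof shows that the verdict is determined by the first position at which $\yes$ or $\no$ holds. Both are pure past, so an instance can be monitored online with one bit of memory per subformula.

\subsection{Exactness on finite words}

Every LTLf formula $\phi$ has an exact equivalent. If $\psi^+$ and $\psi^-$ are pure past formulas for its good and bad prefixes, then $(\neg\psi^-\U\psi^+)\lor(\G\neg\psi^-\land\phi)$ is one. However, schemes cannot supply such equivalents.

\begin{theorem}\label{th:finite}
Let $|\AP|\ge2$, and consider finitely many schemes all of whose instances are exact on finite words. Then there is a word $z$ such that no instance defines the cosafety property $z\Sigma^*$.
\end{theorem}

Informally, a scheme cannot distinguish a very long wait for acceptance from an endless one. On infinite words this is harmless, because $\Phi$ accepts the endless wait in the limit. On finite words, pumping the wait produces an unsatisfiable instance whose unsatisfiability escapes trace-checking.

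\section{Succinctness of the fragments}\label{sec:succ}

We return to infinite words and ask whether a formula that is already intentional must grow in order to enter a fragment. We state the results for cosafety; those for safety follow by negation.

\subsection{One verdict over a fixed alphabet}

Recognizing intentionality is at least as hard as unsatisfiability. Indeed, $\F\Y\psi$ is intentionally cosafe iff the pure past formula $\psi$ has no model, since a shortest model is good but not informative. The translations below never perform this test. They always return an intentional formula, and they preserve the meaning when the input was intentional.

\begin{theorem}\label{th:past}
Fix $\AP$. From a pure past formula $\psi$, one can compute in polynomial time a plan $\alpha$ with $O(|\psi|^2)$ symbols and $O(\|\psi\|)$ subformulas, such that $\F\psi$ is equivalent to $\F(\psi\land\neg\fol(\alpha))$ iff $\F\psi$ is intentionally cosafe.
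\end{theorem}

For pure future formulas, the original setting of~\cite{KV}, plans are unavailable. Moreover, there need not be a subformula that marks the position at which the verdict is issued. The next lemma lets us refer to that position anyway.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\gamma$ and $\theta$ be layered formulas, with $\gamma$ positive. One can compute in polynomial time a positive layered formula $[\gamma,\theta]$ with $O(\|\gamma\|^2+\|\gamma\|\,\|\theta\|)$ subformulas and the following meaning under finite-word semantics. A word satisfies $[\gamma,\theta]$ iff it has a prefix satisfying $\gamma$ and the shortest such prefix satisfies $\theta$. If $\gamma$ and $\theta$ are pure future, so is $[\gamma,\theta]$.
\end{lemma}

The formula $\theta$ may test for the end of the word, whereas $[\gamma,\theta]$, being positive, cannot. The proof compares the times at which subformulas of $\gamma$ become true, adapting the stage comparison method of Moschovakis~\cite{Mos}. It solves the resulting recurrences as in the translation of very weak alternating automata into LTL~\cite{LT}.

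\begin{theorem}\label{th:trim}
Fix $\AP$. There is a polynomial-time map $\trim$ on layered formulas, with $\|\trim(\phi)\|=O(\|\phi\|^2)$, such that:
\begin{enumerate}
\item[(a)] $\trim(\phi)$ is always intentionally cosafe, and it is pure future if $\phi$ is;
\item[(b)] $\trim(\phi)$ is equivalent to $\phi$ whenever $\phi$ is intentionally cosafe;
\item[(c)] the image of $\trim$ is recognizable in polynomial time, and its pure future members define all cosafety properties of LTL.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

The last two theorems concern a fixed alphabet and a single verdict. We now examine each restriction, for arbitrary efficiently recognizable fragments.

\begin{theorem}\label{th:ph}
Let $\mathcal C$ be a polynomial-time recognizable class of intentionally cosafe formulas, over arbitrary finite sets of propositions. Suppose that every intentionally cosafe $\phi\in\mathsf{F(pLTL)}$ has an equivalent $\chi\in\mathcal C$ over the same propositions, with $\|\chi\|$ polynomial in $|\phi|$. Then $\Pi^p_2=\Sigma^p_2$.
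\end{theorem}

\begin{theorem}\label{th:exp}
Let $|\AP|=2$. There is $\varepsilon>0$ such that the following holds for every class $\mathcal C$ of exact LTL formulas that is recognizable in polynomial space. Infinitely many exact pure future formulas $\phi$ have no equivalent $\chi\in\mathcal C$ with $\|\chi\|\le2^{|\phi|^{\varepsilon}}$.
\end{theorem}

In particular, the scheme $\Phi$ loses succinctness, and no other choice of scheme avoids this.

\section{Conclusions and Future Work}\label{sec:conc}

On infinite words, every LTL property can be written in a form whose shape alone guarantees that trace-checking is an exact monitor. On finite words over two or more propositions, no finite set of schemes offers this guarantee. For layered formulas over a fixed alphabet, guaranteeing one verdict syntactically costs at most a quadratic number of subformulas.

Three questions remain. First, Theorem~\ref{th:trim} does not cover future modalities nested under past ones. Such formulas fall under our completeness results, but we have no polynomial bound for them. Second, our pure future fragment is the image of a translation, and we do not know whether a complete one can be generated by a context-free grammar. Third, Theorem~\ref{th:finite} excludes finite sets of schemes, and leaves open whether a recursive grammar can succeed on finite words.

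\appendix
\section{Proofs of theorems}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:escape}}]
By Proposition~\ref{prop:basic}, the infinite models of $\gamma$ are the words with an informative prefix, and informative words are closed under extension. In particular, $\gamma$ is cosafe.

If $u$ is not informative but every $ua$ is, then $u$ is good, so $\gamma$ is not intentionally cosafe. Conversely, assume the stated condition and let $u$ be non-informative. Repeated use of the condition extends $u$ to an infinite word with no informative prefix. This word violates $\gamma$, so $u$ is not good.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:plans}}]
Write $\phi$ as in Proposition~\ref{prop:known}(i). For a finite word $u$, let $s(u)$ be the set of subformulas of the $\rho_j$ and $\kappa_j$ that hold at its last position. The set $s(ua)$ depends only on $s(u)$ and $a$. The sets $s(u)$ are therefore the vertices of a finite graph whose edges are labeled by letters.

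Each condition $s(u)=s$ is expressed by a pure past formula. Hence every set of vertices is defined by a pure past formula, and every assignment of letters to vertices is a plan. Whether $u\sigma\models\phi$ depends only on the path labeled $\sigma$ from $s(u)$. So being good or bad is a property of the vertex, which gives~(a).

Call a simple cycle \emph{accepting} if, for some $j$, one of its vertices contains $\rho_j$ and all of them contain $\kappa_j$. If $u$ is not bad, then $s(u)$ reaches an accepting cycle. Indeed, for some $j$, the path of a model extending $u$ eventually stays among the vertices containing $\kappa_j$, and repeats one that contains $\rho_j$. It suffices to take a shortest cycle through that vertex within those vertices.

Fix a maximal family of pairwise vertex-disjoint accepting cycles. Every accepting cycle meets this family, so every vertex that is not bad reaches it. Define $\alpha^+$ at a vertex by the first applicable rule:
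\begin{enumerate}
\item if the vertex has a good successor, move to one;
\item if it lies on a cycle of the family, move along that cycle;
\item if it reaches the family, move along a shortest path to it;
\item otherwise, choose any letter.
\end{enumerate}
From a vertex that is not bad, this plan either enters a good vertex or ends up repeating an accepting cycle. This gives (b) for $\alpha^+$, and the first rule gives~(c). The same construction for $\neg\phi$ yields $\alpha^-$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:one}}]
By duality, it suffices to treat cosafety. The formula $\F(\psi\land\neg\fol(\alpha))$ is positive. If $u$ is not informative for it, neither is $u\,\alpha(u)$. So Lemma~\ref{lem:escape} applies.

Now let $\phi$ be cosafe, and take $\psi^+$ and $\alpha^-$ from Lemma~\ref{lem:plans}. We claim that $\phi$ is equivalent to $\F(\psi^+\land\neg\fol(\alpha^-))$. A model of the latter has a good prefix, and so satisfies $\phi$.

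Conversely, let $\sigma\models\phi$, and let its shortest good prefix end at $i$, so that $\psi^+$ holds at $i$. If $i=0$, then $\fol(\alpha^-)$ fails at $i$. If $i>0$, then $u=\sigma_{[0,i-1]}$ is not good, and by Lemma~\ref{lem:plans}(b) neither is $u\,\alpha^-(u)$. Hence $\sigma_i\ne\alpha^-(u)$, and again $\fol(\alpha^-)$ fails at $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:live}}]
Every finite word can be extended by following $\alpha$, so $\phi\lor\F\G\,\fol(\alpha)$ is live. Conversely, if $\phi$ is live, then $\F\G\,\fol(\alpha^+)$ implies $\phi$ by Lemma~\ref{lem:plans}(b). So $\phi$ is equivalent to $\phi\lor\F\G\,\fol(\alpha^+)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}}]
We first prove exactness. Fix an arbitrary instance, also written $\Phi$, and a finite word $u$. We have
\[
 \neg\Phi=(\no\R\neg\yes)\land(\F\no\lor\neg\lambda).
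\]
Suppose that $\yes\lor\no$ holds somewhere in $u$, and consider the first such position. If $\yes$ holds there, then $u\models_B\neg\no\U\yes$, so $u\models_B\Phi$. Otherwise $u\models_B\no\R\neg\yes$ and $u\models_B\F\no$, so $u\models_B\neg\Phi$. In both cases trace-checking gives a verdict, which is correct by Proposition~\ref{prop:basic}.

Suppose instead that $\yes\lor\no$ holds nowhere in $u$. We show that $u$ is undecided. We use three observations:
\begin{itemize}
\item the value of $e$ at a position depends only on the earlier letters;
\item at an $e$-position, $f^+$ and $f^-$ have the same value;
\item $A^+\land A^-$ implies $\F\G e$.
\end{itemize}

\emph{A satisfying extension.} Extend $u$ by following $\alpha^+$, except that at the first two new $e$-positions, if they occur, we choose a different letter. Every new position satisfies $f^+$ or $e$, so $\G\neg\no$ holds. Moreover, $A^+$ holds. If $A^-$ fails, then $\lambda$ holds. If $A^-$ holds, then both exceptions occur. They are the last two $d$-positions, and no $e$-position lies between them. So $\tie$ holds from the second one onwards, and again $\lambda$ holds. Thus the extension satisfies $\Phi$.

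\emph{A violating extension.} Extend $u$ by following $\alpha^-$, except that we choose a different letter at the second new $e$-position, if it occurs. Then $\yes$ never holds, and $A^-$ holds. If $A^+$ fails, so does $\lambda$. If $A^+$ holds, then the first two new $e$-positions $j_1<j_2$ exist. The position $j_2$ is the last $d$-position, and $d$ fails at the preceding $e$-position $j_1$. Since $d$ implies $e$, the formula $\Y(\neg e\Si d)$ fails at $j_2$. So $\tie$ fails from $j_2$ onwards, and again $\lambda$ fails. Thus the extension violates $\Phi$.

We now prove completeness. Given $\phi$, instantiate the past variables by Lemma~\ref{lem:plans}, and let $\sigma$ be an infinite word.

\underline{Case 1: $\sigma$ has a good prefix for $\phi$.} Then $\no$ never holds. Let the shortest good prefix end at $i$. If $i=0$, both $f^-$ and $e$ fail there. If $i>0$, put $u=\sigma_{[0,i-1]}$. By Lemma~\ref{lem:plans}, $u\,\alpha^+(u)$ is good and $u\,\alpha^-(u)$ is not. Hence $\alpha^-(u)$ differs from both $\alpha^+(u)$ and $\sigma_i$, so again $e$ and $f^-$ fail at $i$. Thus $\yes$ holds at $i$, and $\sigma$ satisfies both $\Phi$ and $\phi$.

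\underline{Case 2: $\sigma$ has a bad prefix for $\phi$.} Symmetrically, $\yes$ never holds and $\no$ holds somewhere. So $\sigma$ violates both formulas.

\underline{Case 3: all prefixes of $\sigma$ are undecided.} Neither $\yes$ nor $\no$ ever holds, so $\Phi$ has the value of $\lambda$. By Lemma~\ref{lem:plans}(b), on this word $A^+$ implies $\phi$ and $A^-$ implies $\neg\phi$. In particular, $A^+$ and $A^-$ do not both hold, and $\lambda$ has the value of $\phi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:finite}}]
All formulas in this proof are read on finite words. Since $|\Sigma|\ge3$, there are arbitrarily long square-free words over $\Sigma$~\cite{Thue}. It therefore suffices to fix one scheme $S$ with only exact instances, and to show that no instance defines $z\Sigma^*$ when $z$ is square-free and long enough. Let $P$ and $V$ be the sets of past and free variables of $S$.

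\emph{Step 1: muting the free arguments.} The formula $(\chi\land\G\true)\lor\F\false$ is equivalent to $\chi$ at every position, but neither it nor its negation ever holds under $\models_B$. Call an instance \emph{muted} if all its free arguments have this form. Every instance is equivalent to a muted one.

The past arguments of an instance annotate each word $x$, position by position, giving a word $\tilde x$ over $\Sigma\times2^P$. Let $K$ be the regular language of informative words for the formula obtained from $\neg S$ by replacing every literal over $V$ with $\false$. Then, for every muted instance $I$,
\begin{equation}\label{eq:K}
 x\models_B\neg I\iff\tilde x\in K.
\end{equation}

Let $\mathcal A$ be a finite automaton over $\Sigma\times2^P\times2^V$ for the words that violate $S$, with the variables read as propositions. Let $\mathcal N$ be the nondeterministic automaton obtained by erasing the third component. For a word over $\Sigma\times2^P$, let $h$ record its syntactic class with respect to $K$ and the relation that it induces on the states of $\mathcal N$. Then $h$ is a morphism into a finite monoid that depends only on $S$.

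\emph{Step 2: pumping.} Suppose that a muted instance $I$ defines $z\Sigma^*$. If $z$ is long enough, Ramsey's theorem gives a prefix $y_0y_1y_2$ of $\tilde z$ with $y_1,y_2$ nonempty and $h(y_1)=h(y_2)=h(y_1y_2)$. Put $\tilde u=y_0y_1$ and $\tilde v=y_2$, and let $u,v$ be the underlying words over $\Sigma$. Then
\begin{equation}\label{eq:idem}
 h(\tilde u\tilde v)=h(\tilde u),\qquad h(\tilde v\tilde v)=h(\tilde v).
\end{equation}

Let $w=uv^\omega$, annotated as $\tilde u\tilde v^\omega$. For a possibly empty prefix $x$ of $w$, define $r(x)$ as follows. If $|x|<|u|$, put $r(x)=x$. Otherwise $x=uv^jv'$, with $v'$ a possibly empty proper prefix of $v$, and we put $r(x)=uv'$. Then $r(x)$ is a proper prefix of $z$, and the letter after $x$ in $w$ is the letter after $r(x)$ in $z$. By~\eqref{eq:idem}, the annotations of $x$ and $r(x)$ have the same image under $h$.

We construct a muted instance $J$ that has no model. We specify the values of its arguments first, and check in Step~5 that formulas define them.

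\emph{Step 3: the past arguments of $J$.} On prefixes of $w$, they take the values given by $\tilde u\tilde v^\omega$. If $x$ is a possibly empty prefix of $w$ and $xa$ is not a prefix of $w$, they take on $xa$ the values that the past arguments of $I$ take on $r(x)a$. On all other words they are false.

For such $x$ and $a$, the word $r(x)a$ is a bad prefix of $I$. Since $I$ is exact, its $I$-annotation lies in $K$. The $J$-annotation of $xa$ has the same image under $h$, so it also lies in $K$. By~\eqref{eq:K} and Proposition~\ref{prop:basic}, every word that is not a prefix of $w$ violates $J$, whichever muted free arguments we choose.

\emph{Step 4: the free arguments of $J$.} For a nonempty prefix $x$ of $w$, the word $r(x)$ violates $I$. So $\mathcal N$ accepts its annotation, and hence also that of $x$. In other words, some labeling of $x$ by subsets of $V$ makes $S$ false. We choose these labelings uniformly.

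Fix $v'$. For large $m$, an accepting run of $\mathcal N$ on $\tilde u\tilde v^m\tilde v'$ visits the same state $q$ at two boundaries between copies of $\tilde v$. By~\eqref{eq:idem}, $\mathcal N$ then has a path from an initial state to $q$ on $\tilde u$, a path from $q$ to $q$ on $\tilde v$, and a path from $q$ to a final state on $\tilde v\tilde v'$. Lifting these paths to $\mathcal A$ gives labelings $\ell_1,\ell_2,\ell_3$. For every $j\ge1$, the labeling $\ell_1\ell_2^{j-1}\ell_3$ makes $S$ false on $uv^jv'$.

The free arguments take these values on $uv^jv'$. On each of the finitely many remaining prefixes of $w$, they take the values of some labeling that makes $S$ false. On all other words they are false.

\emph{Step 5: definability.} As a factor of a square-free word, $v$ is not a proper power. It therefore occurs in $v^\omega$ only at multiples of $|v|$. Hence $v^+$ consists of the words that begin and end with $v$ and have period $|v|$, which is a first-order condition. So each language $uv^*v'$ is first-order definable.

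The values in Step~3 depend only on the last letter, and on membership of the word, with or without its last letter, in these languages and in finitely many singletons. The values in Step~4 depend only on such memberships for the whole word and for the prefix up to the current position, and on the distances to the two ends, up to a constant. By Proposition~\ref{prop:known}(ii), the former are defined by pure past formulas and the latter by LTLf formulas, which we mute.

The instance $J$ has no model, so the one-letter word $\langle z_0\rangle$ is a bad prefix of $J$. This word has the same annotation under $J$ as under $I$. That annotation is not in $K$, because $\langle z_0\rangle$ is not a bad prefix of $I$. By~\eqref{eq:K}, $J$ is not exact, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:past}}]
For a letter $a$ and a pure past formula $\chi$, we define a pure past formula $\chi^a$ such that $u\models\chi^a$ iff $ua\models\chi$. A literal is replaced by its truth value in $a$, the operation commutes with $\land$ and $\lor$, and
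\begin{gather*}
 (\Y\chi)^a=(\wY\chi)^a=\chi,\\
 (\chi_1\Si\chi_2)^a=\chi_2^a\lor\bigl(\chi_1^a\land(\chi_1\Si\chi_2)\bigr),\qquad
 (\chi_1\T\chi_2)^a=\chi_2^a\land\bigl(\chi_1^a\lor(\chi_1\T\chi_2)\bigr).
\end{gather*}
Thus $|\psi^a|=O(|\psi|^2)$ and $\|\psi^a\|=O(\|\psi\|)$. Order $\Sigma$ linearly and put
\[
 \alpha_p:=\bigvee_{a\ni p}\Bigl(\neg\psi^a\land\bigwedge_{b<a}\psi^b\Bigr).
\]
For fixed $\AP$, this plan has the stated size. It proposes the least letter $a$ with $ua\not\models\psi$, if there is one.

Suppose that $\F\psi$ is intentionally cosafe. Let $\sigma\models\F\psi$, and let $i$ be the first position where $\psi$ holds. If $i>0$, put $u=\sigma_{[0,i-1]}$. Lemma~\ref{lem:escape} gives $u\,\alpha(u)\not\models\psi$, so $\sigma_i\ne\alpha(u)$. Thus $\fol(\alpha)$ fails at $i$, as it also does when $i=0$. Hence $\F\psi$ implies $\F(\psi\land\neg\fol(\alpha))$, and the converse implication is trivial.

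Suppose that $\F\psi$ is not intentionally cosafe. Take a good prefix in which $\psi$ never holds, and follow $\alpha$ from it. The resulting word satisfies $\F\psi$ but not $\F(\psi\land\neg\fol(\alpha))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trunc}}]
All equivalences below hold at every position of every finite word. We treat maximal pure past subformulas as \emph{atoms}, denoted by $\pi$.

Put $\chi_1\sU\chi_2:=\X(\chi_1\U\chi_2)$ and $\chi_1\sR\chi_2:=\wX(\chi_1\R\chi_2)$. We have $\X\chi\equiv\false\sU\chi$ and $\chi_1\U\chi_2\equiv\chi_2\lor(\chi_1\land(\chi_1\sU\chi_2))$, and dually for $\wX$ and $\R$. With a linear increase in the number of subformulas, we may thus assume that $\gamma$ is built from atoms with $\land,\lor,\sU$, and $\theta$ with $\land,\lor,\sU,\sR$.

For $\delta=\delta_1\sU\delta_2$, put $\hat\delta=\delta_2\lor(\delta_1\land\delta)$, so that $\delta\equiv\X\hat\delta$. For $\delta=\delta_1\sR\delta_2$, put $\hat\delta=\delta_2\land(\delta_1\lor\delta)$, so that $\delta\equiv\wX\hat\delta$.

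Given a finite word $\sigma$ and a positive formula $\mu$, let $\tau_i(\mu)$ be the least position $t\ge i$ with $\sigma_{[0,t]},i\models\mu$, or $\infty$ if there is none. By Proposition~\ref{prop:basic}(i), $\tau_i$ turns $\lor$ into $\min$ and $\land$ into $\max$. Moreover, $\tau_i(\pi)\in\{i,\infty\}$. For a $\sU$-formula $\delta$, we have $\tau_i(\delta)=\infty$ at the last position, and $\tau_i(\delta)=\tau_{i+1}(\hat\delta)>i$ elsewhere.

\emph{Step 1: comparing times.} For positive $\mu$ and $\nu$, let $\mu\preceq\nu$ be the predicate that holds at $i$ iff $\tau_i(\mu)<\infty$ and $\tau_i(\mu)\le\tau_i(\nu)$. For $\circ\in\{\land,\lor\}$ and $\sU$-formulas $\delta,\eta$, the facts above give
\begin{align*}
 (\mu_1\circ\mu_2)\preceq\nu&\;\equiv\;(\mu_1\preceq\nu)\circ(\mu_2\preceq\nu), &
 \pi\preceq\nu&\;\equiv\;\pi,\\
 \mu\preceq(\nu_1\lor\nu_2)&\;\equiv\;(\mu\preceq\nu_1)\land(\mu\preceq\nu_2), &
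 \delta\preceq\pi&\;\equiv\;\delta\land\neg\pi,\\
 \mu\preceq(\nu_1\land\nu_2)&\;\equiv\;(\mu\preceq\nu_1)\lor(\mu\preceq\nu_2), &
 \delta\preceq\eta&\;\equiv\;\X(\hat\delta\preceq\hat\eta).
\end{align*}
For each pair of subformulas of $\gamma$, we express $\mu\preceq\nu$ by a positive formula, by induction on the sum of their heights. Only the last identity does not directly give a formula or a reduction to smaller pairs.

In that case, expand $\hat\delta\preceq\hat\eta$ by the identities on the left, down to the nine pairs in $\{\delta_1,\delta_2,\delta\}\times\{\eta_1,\eta_2,\eta\}$. Eight of these pairs are smaller. So the predicate $Z=(\delta\preceq\eta)$ satisfies $Z\equiv\X\,M(Z)$, where $M$ is a constant-size combination, by $\land$ and $\lor$, of $Z$ and of formulas already constructed. Monotonicity gives $M(Z)\equiv M(\false)\lor(M(\true)\land Z)$. Therefore
\begin{equation}\label{eq:solve}
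 \X\bigl(M(\true)\U M(\false)\bigr)
\end{equation}
satisfies the same recurrence as $Z$. By backward induction from the last position, the recurrence has only one solution. So~\eqref{eq:solve} expresses $Z$.

\emph{Step 2: truncating.} Let $[\mu,\zeta]$ be the predicate that holds at $i$ iff $t=\tau_i(\mu)$ is finite and $\sigma_{[0,t]},i\models\zeta$. For a $\sU$-formula $\delta$ and a $\sU$- or $\sR$-formula $\eta$, we have
\begin{align*}
 [\mu,\zeta_1\circ\zeta_2]&\equiv[\mu,\zeta_1]\circ[\mu,\zeta_2],\\
 {}[\mu_1\lor\mu_2,\zeta]&\equiv\bigl((\mu_1\preceq\mu_2)\land[\mu_1,\zeta]\bigr)\lor\bigl((\mu_2\preceq\mu_1)\land[\mu_2,\zeta]\bigr),\\
 {}[\mu_1\land\mu_2,\zeta]&\equiv\bigl((\mu_2\preceq\mu_1)\land[\mu_1,\zeta]\bigr)\lor\bigl((\mu_1\preceq\mu_2)\land[\mu_2,\zeta]\bigr),\\
 {}[\mu,\pi]&\equiv\mu\land\pi,\qquad
 [\pi,\zeta_1\sU\zeta_2]\equiv\false,\qquad
 [\pi,\zeta_1\sR\zeta_2]\equiv\pi,\\
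 {}[\delta,\eta]&\equiv\X[\hat\delta,\hat\eta].
\end{align*}
The second and third lines select the argument that attains the minimum or the maximum. The identities for $[\pi,\cdot\,]$ hold because the word is then cut at $i$. The last one holds because $\tau_i(\delta)>i$, so that $\X$ and $\wX$ agree at position $i$ of the truncated word.

We argue by induction as in Step~1, now on pairs formed by a subformula of $\gamma$ and one of $\theta$. In the last case, the first three lines expand $[\hat\delta,\hat\eta]$ into a constant-size monotone combination of $[\delta,\eta]$, eight smaller pairs, and comparisons. By the identities of Step~1, these reduce to comparisons among $\delta_1,\delta_2,\delta$. So~\eqref{eq:solve} applies again.

Each pair in either step contributes a constant number of new subformulas, and the negated atoms contribute linearly many. The result is positive and layered, and past modalities occur in it only inside atoms and their negations.
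\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:trim}}]
Let $\gamma=\phi^B$. For a letter $a$, obtain $\gamma_a$ from $\gamma$ by replacing each maximal pure past subformula $\pi$ with
\[
 (\X\true\land\pi)\lor(\wX\false\land\Y\pi^a),
\]
where $\pi^a$ is as in the proof of Theorem~\ref{th:past}. If $\pi$ is propositional, then $\pi^a$ is constant and we omit the $\Y$. For every finite word $u$ and letter $b$, we have $ub,0\models\gamma_a$ iff $ua,0\models\gamma$. Put
\[
 \theta:=\wX\false\lor\bigvee_{a\in\Sigma}\neg\gamma_a,
 \qquad
 \trim(\phi):=\gamma\land[\gamma,\theta].
\]
Thus $\theta$ holds on all one-letter words, and it holds on $ub$ iff some $ua$ violates $\gamma$. For fixed $\AP$ we have $\|\theta\|=O(\|\phi\|)$. Lemma~\ref{lem:trunc} gives the time and size bounds. It also shows that $\trim(\phi)$ is positive, and pure future if $\phi$ is.

(a) We apply Lemma~\ref{lem:escape}. Let $u$ be a finite word that violates $\trim(\phi)$.
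\begin{itemize}
\item If $u$ satisfies $\gamma$, then every $ua$ has the same shortest prefix satisfying $\gamma$ as $u$, and so violates $\trim(\phi)$.
\item If some $ua$ violates $\gamma$, then this word violates $\trim(\phi)$.
\item Otherwise, $u$ violates $\gamma$ and every $ua$ satisfies it. Each $ua$ is then its own shortest prefix satisfying $\gamma$, and it violates $\theta$. So it violates $\trim(\phi)$.
\end{itemize}

(b) If $\phi$ is intentionally cosafe, its models are the words with an informative prefix. So $\gamma$ is equivalent to $\phi$, and is intentionally cosafe too. By Lemma~\ref{lem:escape}, every shortest prefix satisfying $\gamma$ satisfies $\theta$. Hence $\gamma$ and $\trim(\phi)$ have the same finite models. Being positive, they also have the same infinite models.

(c) Since $\trim(\gamma)=\trim(\phi)$, membership in the image is tested by applying $\trim$ to the left conjunct and comparing. Now consider a cosafety property of LTL. Its good prefixes are closed under extension, and are first-order definable by Lemma~\ref{lem:plans}(a). By Proposition~\ref{prop:known}(iii), they are the finite models of a positive pure future formula. This formula defines the property and is intentionally cosafe, so (b) applies to it.
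\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ph}}]
Deciding $\forall x\exists y\,C(x,y)$, for a propositional formula $C$ and $x,y\in\{0,1\}^m$, is $\Pi^p_2$-complete. Identify $x$ and $y$ with letters over $p_1,\dots,p_m$, and put
\[
 \phi_C:=\F\bigl(\Y\wY\false\land\neg C(\Y p_1,\dots,\Y p_m,p_1,\dots,p_m)\bigr).
\]
The informative words for $\phi_C$ are those that begin with two letters $x,y$ falsifying $C$. By Lemma~\ref{lem:escape}, $\phi_C$ is intentionally cosafe iff $\forall x\exists y\,C$ holds.

We claim that this is the case iff some $\chi\in\mathcal C$ over $p_1,\dots,p_m$, within the assumed size bound, satisfies the following for all $x,y$:
\[
 \langle x\rangle\not\models_B\chi,
 \qquad\text{and}\qquad
 C(x,y)\ \text{ or }\ \langle x,y\rangle\models_B\chi.
\]
If $\phi_C$ is intentionally cosafe, take an equivalent $\chi\in\mathcal C$. The two formulas have the same good prefixes, and hence the same informative words, so both conditions hold. Conversely, suppose that they hold, and that some $x$ falsifies $C$ for every $y$. Then $\langle x\rangle$ is good for $\chi$ but not informative, contradicting $\chi\in\mathcal C$.

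Since trace-checking takes polynomial time, the claim places a $\Pi^p_2$-complete problem in $\Sigma^p_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:exp}}]
We first reduce liveness to formulas over $\AP=\{p,m\}$ that have no good prefix. Let $\xi$ be a pure future formula over $p_1,\dots,p_k$, written with Boolean connectives, $\X$ and $\U$. In a word $\sigma$ over $2^{\AP}$, each position $i$ where $m$ holds encodes the letter $\{p_j:p\in\sigma_{i+j}\}$. Define a translation that commutes with the Boolean connectives and satisfies
\[
 p_j'=\X^jp,\qquad
 (\X\chi)'=\X\bigl(\neg m\U(m\land\chi')\bigr),\qquad
 (\chi_1\U\chi_2)'=(\neg m\lor\chi_1')\U(m\land\chi_2').
\]
The formula $\phi_\xi:=\G\F m\land(\neg m\U(m\land\xi'))$ says that the encoded word is infinite and satisfies $\xi$. It has no good prefix.

Any finite word can be padded with $k$ letters that omit $m$, and then continued by blocks of length $k+1$ that encode any desired sequence. So $\phi_\xi$ is live if $\xi$ is. Conversely, the block encoding of a bad prefix of $\xi$ is a bad prefix of $\phi_\xi$. When $\phi_\xi$ is live, all its prefixes are undecided, and so it is exact.

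By the space hierarchy theorem, there is a language $L$ in EXPSPACE that cannot be decided in space $O(2^n)$. By Proposition~\ref{prop:known}(iv) and the reduction above, there are a constant $c$ and a polynomial-time map $x\mapsto\phi_x$ with the following properties. For $n=|x|\ge2$, we have $|\phi_x|\le n^c$. If $x\in L$, then $\phi_x$ is live and exact. If $x\notin L$, then $\phi_x$ is not live. Put $\varepsilon=1/(2c)$.

Suppose that the conclusion fails for some class $\mathcal C$. An exact formula $\chi$ is live iff $\neg\chi$ has no informative word. By Proposition~\ref{prop:basic}, this holds iff $(\neg\chi)^B$ is unsatisfiable. Hence, apart from finitely many formulas $\phi_x$, which can be tabulated, $x\in L$ iff there is $\chi\in\mathcal C$ such that
\[
 \|\chi\|\le2^{|\phi_x|^\varepsilon},\qquad
 \chi\text{ is equivalent to }\phi_x,\qquad
 (\neg\chi)^B\text{ is unsatisfiable}.
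\]
Each candidate has at most $2^{\sqrt n}$ subformulas. By Proposition~\ref{prop:known}(iv) and the assumption on $\mathcal C$, all candidates can be enumerated and tested in space $2^{O(\sqrt n)}$. This contradicts the choice of $L$.
\end{proof}

\end{document}
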